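# The Capacity of Equidistributed Designs Generated by Algebraic Numbers in Trigonometric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a hierarchical trigonometric model in $d\ge2$ variables can be fitted efficiently from the points $i\theta \bmod 1$, $i\le n$. Efficiency is measured by the trace of the inverse information matrix, and the critical model size is written as $n^{\kappa}$. If the components of $\theta$ are algebraic and, together with 1, linearly independent over the rationals, we prove that $(2d-2)/(4d-5)\le\kappa\le2/3$. The upper value is attained when no component lies in the field generated by the others, for instance by square roots of distinct primes. For $d\ge3$ the lower value is attained exactly when the components are rational Möbius transforms of one another. For $d=3$ only the values $4/7$ and $2/3$ occur. For generators of the first kind we also determine, up to a factor $n^\varepsilon$, the minimax integrated mean squared error for periodic functions of mixed smoothness $\mu>1/2$, under Gaussian errors with any variance between $n^{1-2\mu}$ and 1.

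## 1 Introduction

The purpose of this paper is to decide whether all algebraic generators of equidistributed designs are equally good. Rafajłowicz and Schwabe [11] proposed the designs $x_i=i\theta \bmod 1$ for situations in which the model is not fixed in advance. Their asymptotic results make no distinction between algebraic vectors $\theta$ that satisfy a linear independence condition. They choose among these numerically, by a sieve over square roots of integers, based on a criterion $q$ of the A-optimality type. We let the model grow with $n$ and ask when $q$ tends to zero. For the trigonometric system the answer depends on the arithmetic of $\theta$, and square roots of distinct primes are a best possible choice.

The closest earlier results concern a barrier at $\sqrt n$ terms. A rank-one lattice with $n$ points cannot identify an additive model of degree above $\sqrt n$. Consequently its squared error for mixed smoothness $\mu$ is at least of order $n^{-\mu}$ (see [7], [1] and the references therein). Real generators were studied by Kämmerer [6], whose condition number bounds rest on the separation of the numbers $k\cdot\theta$ and meet the same barrier. Independent random points have no such barrier [3]. Optimality below always refers to designs of the form $i\theta\bmod1$.

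The proof of Theorem 1 in [4] asserts that, for most generators, the smallest eigenvalue of the information matrix stays bounded below for hyperbolic crosses with almost $n$ terms. This is incompatible with Lemma 1 below. In that proof Chebyshev's inequality is applied to an extremal vector which depends on the generator.

To pass the barrier one has to control whole clusters of nearly aliased frequencies. We do this with Schmidt's subspace theorem [12]. The partition used in Section 5.1 is adapted from an argument of Chen and Zhang [2] on list decoding. Localized Lagrange polynomials, as in Section 4, are a known tool for clustered Vandermonde matrices [9], [8]. A change of minimax rate caused by Diophantine approximation was found earlier in deconvolution [5].

## 2 Statement of the problem and of the results

Let $d\ge2$ and $\theta\in\mathbb R^d$. A one-periodic response $f$ is observed as
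$$y_i=f(x_i)+Z_i,\qquad x_i=i\theta\bmod1,\quad i=1,\dots,n,$$
where the errors $Z_i$ are centred and uncorrelated with variance $\sigma^2$. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. For $k\in\mathbb Z^d$ put
$$t_k=k\cdot\theta,\qquad \bar k_j=\max(1,|k_j|),\qquad r(k)=\bar k_1\cdots\bar k_d,\qquad \Gamma_M=\{k:r(k)\le M\}.$$

A *model* is a finite nonempty set $\Lambda\subset\mathbb Z^d$, with regressors $e(k\cdot x)$, $k\in\Lambda$. It is *hierarchical* if $k\in\Lambda$ and $|l_j|\le|k_j|$ for all $j$ imply $l\in\Lambda$. In that case $\Lambda\subset\Gamma_N$, where $N=|\Lambda|$. The *additive model* of degree $M$ consists of the frequencies in $\Gamma_M$ with at most one nonzero component.

Let $X=(e(it_k))_{i\le n,\,k\in\Lambda}$ and $G=n^{-1}X^*X$. As $\operatorname{tr}G=N$, the criterion of [11] is
$$q(\theta,n,\Lambda)=\frac1N\operatorname{tr}G^{-1}-1=\frac1N\sum_\lambda\frac{(1-\lambda)^2}{\lambda},\tag{1}$$
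where $\lambda$ runs over the eigenvalues of $G$. We put $q=\infty$ if $G$ is singular. Passing to the real orthonormal basis of sines and cosines does not change $q$. We define the *capacity* of $\theta$ by
$$\kappa(\theta)=\sup\Big\{\beta\ge0:\ \max_{\Lambda\text{ hierarchical},\ |\Lambda|\le n^\beta}q(\theta,n,\Lambda)\to0\ \text{ as }n\to\infty\Big\}.$$

Call $\theta$ an *algebraic generator* if its components are algebraic and $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. This is the class considered in [11]. We single out two subclasses.

- A generator is *free* if no $\theta_j$ belongs to the field generated by the other components. The vector $(\sqrt{\nu_1},\dots,\sqrt{\nu_d})$, with positive integers $\nu_j$, is free if no nonempty subproduct of the $\nu_j$ is a square.
- It is a *Möbius generator* if every $\theta_j$ is a fractional linear function of $\theta_1$ with rational coefficients. Equivalently, the planes $U_j=\mathbb Q+\mathbb Q\theta_j$ are real multiples of one another. An example is $\theta_j=1/(2^{1/(d+1)}+j)$.

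**Theorem 1** *Put $\kappa_d=(2d-2)/(4d-5)$. Every $\theta\in\mathbb R^d$ satisfies $\kappa(\theta)\le2/3$. For an algebraic generator the following hold.*

a) *$\kappa(\theta)\ge\kappa_d$, with equality for Möbius generators.*

b) *If $d\ge3$ and $\theta$ is not a Möbius generator, then $\kappa(\theta)\ge\kappa_{d-1}$.*

c) *If $\theta$ is free, then $\kappa(\theta)=2/3$.*

Since $\kappa_2=2/3$, this settles the multivariate cases for which the sieve was run in [11].

**Corollary 1** *For $d=2$ every algebraic generator has capacity $2/3$. For $d=3$ Möbius generators have capacity $4/7$, and all other algebraic generators have capacity $2/3$.*

For free generators we obtain the size of $q$ almost up to saturation.

**Theorem 2** *Let $\theta$ be free and $\varepsilon>0$. For all large $n$ and all hierarchical models with $N\le n^{1-\varepsilon}$,*
$$q(\theta,n,\Lambda)\le n^{\varepsilon}N^3/n^2 .$$
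*Conversely, for every $\theta\in\mathbb R^d$, additive models with $N\ge C\sqrt n$ have $q\ge cN^3/n^2$, where $c,C>0$ depend only on $d$.*

Below, $c$ and $C$ denote positive constants. They may depend on $\theta$ and on fixed parameters, but not on $n$, $\sigma$, the model or the frequencies.

Section 3 contains the lower bounds on $q$, and Section 4 the estimator used for the upper bounds. Theorems 2 and 1 are proved in Sections 5 and 6, respectively. Section 7 treats nonparametric regression, and Section 8 returns to the choice of generators.

## 3 Nearly aliased frequencies

The first case of the following lemma is the pigeonhole argument known for lattices [1].

**Lemma 1** *Let either $\theta$ be arbitrary and $s=1$, or $\theta$ be a Möbius generator and $s=d-1$. For every $M\ge1$ there is a real function $g$ in the additive model of degree $CM$ such that*
$$\|g\|_2=1,\qquad |g(x_i)|\le C(n/M^2)^s\quad(i\le n).$$
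*In the first case $C$ is absolute.*

*Proof.* It suffices to find a complex $g$, since we may pass to its real or imaginary part and rescale. By the pigeonhole principle there are integers $p$ and $(k,l)\ne(0,0)$, with $|k|,|l|\le M$, such that $\zeta_1=k\theta_1$ and $\zeta_2=l\theta_2+p$ satisfy $|\zeta_2-\zeta_1|\le M^{-2}$. In the first case take $g=(e(kx^{(1)})-e(lx^{(2)}))/\sqrt2$.

In the second case $\zeta_1\neq\zeta_2$. Write $U_1=\gamma_jU_j$. The numbers $\gamma_j$ lie in $U_1$. No two of them have a rational ratio, because the $U_j$ are distinct. Hence $\gamma_j=\alpha_j\gamma_1+\alpha_j'\gamma_2$ with rational coefficients, and the numbers $c_j=\alpha_j'\gamma_2/\gamma_j$ are distinct. Put
$$\zeta_j=\frac{\alpha_j\gamma_1\zeta_1+\alpha_j'\gamma_2\zeta_2}{\gamma_j}=\zeta_1+c_j(\zeta_2-\zeta_1).$$
Then $\zeta_j\in U_j$, and its coordinates are fixed rational linear forms in $k,l,p$. For a fixed positive integer $D$ we thus have $D\zeta_j\equiv k_j\theta_j \pmod 1$ with integers $|k_j|\le CM$.

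For large $M$ the numbers $D\zeta_j$ are distinct modulo 1, so the functions $e(k_jx^{(j)})$ are distinct. Choose a unit vector $(a_j)$ with $\sum_ja_jc_j^m=0$ for $0\le m\le d-2$. By Taylor's formula, $g=\sum_ja_je(k_jx^{(j)})$ has the required property. For bounded $M$ take $g=1$. •

The information matrix of this additive model has an eigenvalue at most $C(n/M^2)^{2s}$. Since $N$ is of order $M$, (1) gives
$$q\ge cN^{-1}(N^2/n)^{2s}\qquad\text{for }N\ge C\sqrt n.$$
Hence $\kappa(\theta)\le2s/(4s-1)$. This proves the upper bounds on $\kappa$ in Theorem 1 and the converse part of Theorem 2.

## 4 A corrected quasi least squares estimator

In Sections 4–6, $\theta$ is an algebraic generator. By a theorem of Schmidt ([12], Chapter VI), for every $\varepsilon>0$,
$$\|t_k\|\ge c\,r(k)^{-1-\varepsilon}\qquad(k\ne0).\tag{2}$$

A *box* is a set $B=\{k:|k_j|\le\rho_j \text{ for all } j\}$ with positive integer sides $\rho_j$. Its volume is $v(B)=\prod_j\rho_j$. By (2), the points $t_k$, $k\in B$, are at least $c\,v(B)^{-1-\varepsilon}$ apart modulo 1. Every $k$ lies in a *dyadic* box, one whose sides are powers of two, of volume at most $2^dr(k)$. Thus $\Gamma_M$ is covered by $O(\log^d2M)$ boxes of volume at most $2^dM$.

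**Lemma 2** *An arc of length $2\omega$ contains $t_k$ for at most $CM^\varepsilon(1+M\omega)$ frequencies $k\in\Gamma_M$. Moreover,*
$$\sum_{k,l\in\Gamma_M,\ k\ne l}\|t_k-t_l\|^{-1}\le CM^{2+\varepsilon}.\tag{3}$$

*Proof.* The first claim follows from the covering. For the second, take two boxes $B,B'$ of the covering, and let $B''$ be the smallest box containing both. A difference $k-l$ with $k\in B$, $l\in B'$ has at most $3^dv(B\cap B')$ such representations. It lies in the box with twice the sides of $B''$. By the separation in that box, the pair $B,B'$ contributes at most $Cv(B\cap B')v(B'')^{1+\varepsilon}$. Now use $v(B\cap B')v(B'')=v(B)v(B')$ and adjust $\varepsilon$. •

Fix a small $\eta>0$ and put $\omega=n^{\eta-1}$. Distinct frequencies $k,l$ are *neighbours* if $\|t_k-t_l\|\le\omega$. We modify the estimator $n^{-1}\sum_iy_ie(-it_k)$ of [11] by tapering it and cancelling selected neighbours.

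Take a smooth function $\phi\ge0$, $\phi\not\equiv0$, supported in $(0,1/2)$, and let
$$\Phi(t)=\sum_i\phi(i/n)e(it)\Big/\sum_i\phi(i/n).$$
Its coefficients are $O(1/n)$, and $|\Phi|\le\Phi(0)=1$. Summation by parts gives $|\Phi(t)|\le C_D(n\|t\|)^{-D}$ for every $D$.

Let $k\in\Gamma_n$, and let $\mathcal N_k\subset\Gamma_n$ be a set of at most $s_0$ neighbours of $k$, with $s_0$ fixed. Put $\ell=\lfloor1/(2\omega)\rfloor$ and
$$W_k(t)=\Phi(t-t_k)\prod_{l\in\mathcal N_k}\frac{e(\ell(t-t_l))-1}{e(\ell(t_k-t_l))-1},\qquad A_k=\prod_{l\in\mathcal N_k}\frac{\omega}{\|t_k-t_l\|}.$$
For large $n$ we have $n/2+s_0\ell\le n$, so $W_k(t)=\sum_{i=1}^nw_{ki}e(it)$. The estimator of the $k$th Fourier coefficient is
$$\hat a_k=\sum_{i=1}^nw_{ki}y_i .\tag{4}$$

Clearly $W_k(t_k)=1$ and $W_k(t_l)=0$ for $l\in\mathcal N_k$. Each denominator has modulus at least $4\ell\|t_k-t_l\|\ge\|t_k-t_l\|/\omega$. Hence $|W_k(t)|\le CA_k|\Phi(t-t_k)|$. By (2), $A_k$ is bounded by a fixed power of $n$. Therefore, for every $D$,
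$$|W_k|\le CA_k,\qquad\sum_i|w_{ki}|^2\le\frac{CA_k^2}n,\qquad|W_k(t)|\le C_Dn^{-D}\ \text{ if }\|t-t_k\|>\omega.\tag{5}$$

**Lemma 3** *Let $\Lambda$ be hierarchical with $N\le n$. Let $\mathcal N_k$ be the set of all neighbours of $k$ in $\Lambda$, and suppose $|\mathcal N_k|\le s_0$ for all $k\in\Lambda$. Then, for large $n$,*
$$Nq\le CN^{4+\varepsilon}n^{-2}+C\sum_{k\in\Lambda,\ \mathcal N_k\ne\emptyset}A_k^2.\tag{6}$$

*Proof.* Let $W=(w_{ki})$. By (5), the entries of $WX-I$ are $O(n^{-2})$. Thus $|WXa|\ge|a|/2$ for all $a$, and $G$ is invertible.

Split $W$ into $W'$, consisting of the rows with $\mathcal N_k\neq\emptyset$, and the rest $W''$. The large sieve [10] states that
$$\sum_k\Big|\sum_{i\le n}u_ie(-it_k)\Big|^2\le(n+\omega^{-1})|u|^2$$
for $\omega$-separated points $t_k$. It gives $n|W''u|^2\le C|u|^2$.

Let $a$ run through an orthonormal eigenbasis of $G$, with eigenvalues $\lambda$. The vectors $u=Xa/\sqrt{n\lambda}$ are orthonormal, and
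$$1/\lambda\le4n|Wu|^2\le C_0+4n|W'u|^2$$
with a constant $C_0\ge1$. By Bessel's inequality, the eigenvalues below $1/(2C_0)$ contribute at most $8n\|W'\|_F^2$ to $Nq$, where $\|\cdot\|_F$ is the Frobenius norm. By (5) this is bounded by the second term of (6).

The other eigenvalues contribute at most $2C_0\|G-I\|_F^2$. As $|G_{kl}|\le(2n\|t_k-t_l\|)^{-1}$ for $k\ne l$, (3) bounds this by the first term. •

## 5 Designs with free generators

### 5.1 An inequality for several frequencies

The subspace theorem ([12], Chapter VI) states the following. If $F_1,\dots,F_m$ are independent linear forms in $m$ variables with algebraic coefficients and $\varepsilon>0$, then the nonzero integer solutions of $\prod_i|F_i(z)|<|z|^{-\varepsilon}$ lie in finitely many proper rational subspaces. We use it in this form.

**(S)** Every sequence of nonzero integer vectors $z$ of fixed length has a subsequence, spanning a rational space $V$, with the following property. If forms $F_i$ with algebraic coefficients restrict to a basis of the space $V^*$ of complex-valued linear forms on $V$, then $\prod_i|F_i(z)|\ge c|z|^{-\varepsilon}$ for all sufficiently late terms.

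Indeed, take $V$ of least dimension containing infinitely many terms. Each proper subspace of $V$ contains only finitely many of them, so the theorem, applied to the integer lattice of $V$, gives the claim. The case $\dim V=1$ is trivial.

To distinct frequencies $k_0,\dots,k_s$, with *base* $k_0$, we attach
$$h_i=k_i-k_0,\qquad\xi_i=h_i\cdot\theta-p_i,\qquad z=(h_i,p_i)_{i=1}^s,\tag{7}$$
where $p_i$ is the integer nearest to $h_i\cdot\theta$. Thus $|\xi_i|=\|t_{k_i}-t_{k_0}\|$, which is nonzero for $i\ge1$. We also regard $\xi_i$ and the components $h_{ij}$ as linear forms in $z$. Together they span all linear forms.

**Proposition 1** *Let $\theta$ be free, $s\ge0$ and $\varepsilon>0$. If $k_i\in B_i$, $0\le i\le s$, are distinct frequencies in boxes of volume at most $H$, then*
$$\prod_{i=1}^s\|t_{k_i}-t_{k_0}\|\ \prod_{i=0}^sv(B_i)\ \ge\ cH^{-\varepsilon}\,v(B_0\cap\dots\cap B_s).\tag{8}$$

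*Proof.* We use induction on $s$, the case $s=0$ being trivial. Suppose that there is a sequence of configurations violating (8) with constants $c$ tending to zero. Number the frequencies so that $\delta_i=|\xi_i|$ is nondecreasing. Apply (S) to the vectors (7), noting that $|z|\le CH$.

*The partition.* In $V^*$ put $E_0=\{0\}$. Let $i_a$ be the least index with $\xi_{i_a}\notin E_{a-1}$, and let $E_a$ be spanned by $E_{a-1}$ and $\xi_{i_a}$. The process ends with the span $E_u$ of all the $\xi_i$. Put
$$S_0=\{0\},\qquad S_a=\{i:\xi_i\in E_a\setminus E_{a-1}\},\qquad B^{(a)}=\bigcap_{i\in S_a}B_i .$$
These sets partition $\{0,\dots,s\}$, and $i_a=\min S_a$ if we put $i_0=0$. Any choice of one index from each of $S_1,\dots,S_u$ gives a basis of $E_u$.

*The coordinate forms.* Fix $j$. Let $m_a\in S_a$ be an index whose box has the shortest $j$th side within $S_a$. Among $m_0,\dots,m_u$, let $m_*$ have the shortest $j$th side. Passing to a subsequence, we may assume that these indices are constant, for every $j$.

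The forms $\xi_i$ take values in $K=\mathbb Q(\theta_1,\dots,\theta_d)$ on $V$. Hence each satisfies a relation $\xi_i=\sum_{a\ge1}c_a\xi_{m_a}$ with $c_a\in K$. Since $\theta$ is free, there is an embedding $\tau:K\to\mathbb C$ which fixes the other components and has $\gamma=\tau(\theta_j)-\theta_j\ne0$. Applying $\tau$ to the relation at each point of $V$, we get
$$\xi_i+\gamma h_{ij}=\sum_{a\ge1}\tau(c_a)(\xi_{m_a}+\gamma h_{m_aj}).$$
As $h_{m_0j}=0$, it follows that every $h_{ij}$ lies in the span of $E_u$ and the $u$ forms
$$h_{m_aj}-h_{m_*j}\qquad(0\le a\le u,\ m_a\ne m_*).\tag{9}$$
The value of the form (9) is $k_{m_aj}-k_{m_*j}$. Its modulus is at most twice the $j$th side of $B^{(a)}$.

*Conclusion.* We can now extend $\xi_{i_1},\dots,\xi_{i_u}$ to a basis of $V^*$ by some of the forms (9), $1\le j\le d$. The bounds for these forms are at least 1, so the unused ones may be included in the product. For any $\varepsilon'>0$, (S) yields
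$$\prod_{a=1}^u\delta_{i_a}\prod_{a=0}^uv(B^{(a)})\ge cH^{-\varepsilon'}v(B_0\cap\dots\cap B_s).$$
Each $S_a$ has at most $s$ members, and $\|t_{k_i}-t_{k_{i_a}}\|\le2\delta_i$ for $i\in S_a$. The induction hypothesis with base $k_{i_a}$ gives
$$\prod_{i\in S_a\setminus\{i_a\}}\delta_i\prod_{i\in S_a}v(B_i)\ge cH^{-\varepsilon'}v(B^{(a)}).$$
Multiplying these inequalities, with $\varepsilon'=\varepsilon/(s+2)$, gives (8) with a fixed constant along the subsequence. This is a contradiction. •

### 5.2 Counting the clusters

**Lemma 4** *Let $\theta$ be free, let $B_0,\dots,B_s$ have volume at most $H$, and let $0<\delta_1\le\dots\le\delta_s$. Assume that the points $t_k$, $k\in B_0$, are more than $2\delta_s$ apart. Let $Q$ be the number of $k_0\in B_0$ which extend to a tuple of distinct $k_i\in B_i$ with $\|t_{k_i}-t_{k_0}\|\le\delta_i$. Then*
$$Q\le CH^\varepsilon\prod_{i=0}^sv(B_i)\prod_{i=1}^s\delta_i .$$

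*Proof.* For $Q\le1$ use (8). Otherwise there are two tuples $(k_i)$, $(k_i')$ with $k_0\ne k_0'$ and $\|t_{k_0}-t_{k_0'}\|\le1/Q$. Put $g_i=k_i-k_i'$. Then $\|t_{g_i}-t_{g_0}\|\le2\delta_i<\|t_{g_0}\|$, so no $g_i$ is zero.

Group the indices into classes $T_0\ni0,T_1,\dots,T_u$ according to the value of $g_i$. Put $i_a=\min T_a$ and $v_a=v(\bigcap_{i\in T_a}B_i)$, so that $r(g_{i_a})\le2^dv_a$. Apply (8) to $g_0,0,g_{i_1},\dots,g_{i_u}$, and then to each tuple $(k_i)_{i\in T_a}$ with base $k_{i_a}$. This gives
$$Q^{-1}\prod_{a\ge1}\delta_{i_a}\prod_{a\ge0}v_a\ge cH^{-\varepsilon'},\qquad\prod_{i\in T_a\setminus\{i_a\}}\delta_i\prod_{i\in T_a}v(B_i)\ge cH^{-\varepsilon'}v_a .$$
The product of these inequalities is the assertion. •

**Lemma 5** *Let $\theta$ be free, $1\le M\le L=n^{1-2\eta}$, and $n$ large. Let $\mathcal C$ be the set of $k\in\Gamma_M$ having a neighbour in $\Gamma_M$. For $k\in\mathcal C$ let $\mathcal N_k$ consist of all its neighbours in $\Gamma_L$. Then $|\mathcal N_k|<1/\eta$ and*
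$$\sum_{k\in\mathcal C}A_k\le Cn^{2\eta}M^2/n.$$

*Proof.* If $k$ had $s=\lceil1/\eta\rceil$ neighbours in $\Gamma_L$, then (8) would give $cn^{-\eta}\le\omega^sL^{s+1}\le n^{-2\eta}$, which is false for large $n$.

Classify the $k\in\mathcal C$ by three data: the number $s=|\mathcal N_k|$, the smallest dyadic boxes $B_0,\dots,B_s$ containing $k$ and its neighbours, and their distances from $k$, rounded up to numbers $\delta_i$ of the form $2^{-m}\omega$. By (2) there are $(\log n)^{O(1)}$ classes.

The separation hypothesis of Lemma 4 follows from (2), because $L\omega=n^{-\eta}$. Thus one class contributes at most
$$Cn^{\eta/2}\,v(B_0)\prod_{i=1}^s\omega v(B_i).$$
Here $v(B_0)\le2^dM$. Every factor $\omega v(B_i)$ is at most $2^d$, and one of them is at most $2^dM\omega$. Summing over the classes finishes the proof. •

*Proof of Theorem 2.* Take $\eta=\varepsilon/5$ and $M=N$. Omitting the neighbours outside $\Lambda$ does not increase $A_k$. Lemmas 3 and 5 therefore give $Nq\le Cn^{4\eta}N^4/n^2$. •

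Part c) of Theorem 1 follows at once.

## 6 Designs with arbitrary algebraic generators

For a general algebraic generator (8) may fail, as the proof of Lemma 1 shows. However, the tuples that matter for the capacity have a rigid shape.

Consider a sequence of $m$-tuples of distinct frequencies in $\Gamma_M$, with $m\ge2$ fixed and $M\to\infty$. We call it an *$m$-cluster of exponent $b$* if $b>3/2$ and, in the notation (7),
$$\xi_i=c_i\xi,\qquad|\xi|=M^{-b+o(1)},$$
with distinct constants $c_i$. This property does not depend on the base and passes to subtuples. By (2), $b\le2$.

**Lemma 6** *Let $\nu>3/2$. Every sequence of $m$-tuples as above with all $|\xi_i|\le M^{-\nu}$ has a subsequence which is a cluster of exponent at least $\nu$.*

*Proof.* For $i\ge2$ apply (S) to the triple $k_0,k_1,k_i$. In each coordinate, subtract the entry of smallest modulus from the other two. Along a subsequence this defines $2d$ fixed forms, which together with $\xi_1,\xi_i$ span $V^*$. The product of the moduli of any selection of these $2d$ forms is at most $4^dM^3$.

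If $\xi_1$ and $\xi_i$ were independent on $V$, we would get $M^{3-2\nu}\ge cM^{-\varepsilon}$ for every $\varepsilon>0$, which is false. So $\xi_i/\xi_1$ is constant along a subsequence. Do this for every $i$, and then pass to a subsequence on which $\log|\xi_1|/\log M$ converges. •

**Proposition 2** *The exponent $b$ of an $m$-cluster satisfies the following.*

i) *If $m>d$, then $b\le2-1/d$.*

ii) *If $m=d\ge3$ and $\theta$ is not a Möbius generator, then $b\le2-1/d$.*

iii) *If $d=3$ and $\theta$ is not a Möbius generator, then $m\le4$, and $m=4$ implies $b\le8/5$.*

*Proof.* We may assume that $\log\bar k_{ij}/\log M\to a_{ij}$. The vectors $a_i=(a_{ij})_j$ are nonnegative, and their coordinate sums $|a_i|$ are at most 1. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. For $i\ne l$, (2) gives $b\le|a_i\vee a_l|$, and hence
$$|a_i\wedge a_l|\le|a_i|+1-b\le2-b.\tag{10}$$

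i) To each coordinate $j$ assign an *owner*, namely a member $i$ maximizing $a_{ij}$. Let $p\le d$ be the number of distinct owners. If a member $i$ owns no coordinate, then summing (10) over the owners gives $|a_i|\le p(|a_i|+1-b)$. Therefore
$$b\le2-1/p.\tag{11}$$
If $m>d$, such a member exists.

ii) Number the members $1,\dots,d$ in any way, and put $y=\max_{i\ne j}a_{ij}$. We first show that
$$b\le1+(d-1)y.\tag{12}$$

Take member 1 as the base, put $\xi=\xi_2$, and apply (S). The relations $\xi_i=c_i\xi$ hold on all of $V$. If $\xi$ vanishes at a point of $V$, then so do all $\xi_i$, and the point is zero by the independence of $1,\theta_1,\dots,\theta_d$. Hence $\xi$ embeds $V$ in $\mathbb Q+\sum_j\mathbb Q\theta_j$, and $\dim V\le d+1$.

Call the forms $h_{ij}-h_{lj}$ with $i,l\ne j$ *small*. Their values have modulus at most $M^{y+o(1)}$. Let $V_0\subset V$ be their common kernel.

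Suppose that $\dim V_0\ge3$. For $z\in V_0$ let $g_j$ be the common value of the $h_{ij}$, $i\ne j$. Then $\zeta_i=\xi_i-g\cdot\theta$ belongs to $U_i$. For $i\ge3$ consider the $\mathbb Q$-linear map
$$U_1\times U_2\times U_i\to\mathbb R,\qquad(u_1,u_2,u_i)\mapsto(1-c_i)u_1+c_iu_2-u_i .$$
Its kernel contains $(\zeta_1+t,\zeta_2+t,\zeta_i+t)$ for all $z\in V_0$ and $t\in\mathbb Q$. Since $\zeta_2-\zeta_1=\xi$ determines $z$, the kernel has dimension at least 4. The image thus has dimension at most 2. As $c_i\ne0,1$, this forces $(1-c_i)U_1=c_iU_2=U_i$. So $\theta$ is a Möbius generator, contrary to the assumption.

Hence $\dim V_0\le2$. The form $\xi$ is nonzero on $V_0$ unless $V_0=\{0\}$. So $\xi$ and the small forms span a subspace of $V^*$ of codimension at most 1. Consequently $V^*$ has a basis of at most $d+1$ forms, consisting of $\xi$, some small forms, and at most one coordinate of $z$. That coordinate is $O(M)$, and (S) gives (12).

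Now, if some member owns no coordinate, ii) follows from (11). Otherwise number the members so that member $j$ owns coordinate $j$. Then $y\le2-b$ by (10), and (12) gives $b\le2-1/d$.

iii) Divide the vectors $a_i$ into four groups: for $j=1,2,3$ those with $a_{ij}>1/2$, and those with all coordinates at most $1/2$. Two vectors in one group would have $|a_i\vee a_l|\le3/2<b$. Thus $m\le4$.

Suppose that $m=4$ and $b>8/5$. Some member, numbered 0, owns no coordinate. By (11) there are three owners, so we may assume that member $j$ owns coordinate $j$. By (10), $a_{0j}<2/5$ for all $j$. By (12), applied to the members $1,2,3$, we have $a_{ij}>3/10$ for some distinct $i,j\in\{1,2,3\}$. With $l$ the remaining coordinate,
$$|a_0|-|a_0\wedge a_i|\le\max(a_{0j}-a_{ij},0)+a_{0l}<\tfrac1{10}+\tfrac25 .$$
But by (10) the left side is at least $b-1>3/5$. This is a contradiction. •

*Proof of Theorem 1.* It remains to prove the lower bounds in a) and b). Let $\kappa_*$ be the bound claimed, and let $0<\beta<\kappa_*$. Choose $\eta$ so small that $\nu=(1-\eta)/\beta>1/\kappa_*\ge3/2$. For a hierarchical model with $N\le n^\beta$ we then have $\omega\le N^{-\nu}$. By (2), the smallest $N$ for which a model contains neighbours tends to infinity with $n$.

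Suppose that all $(s+1)$-clusters have exponent at most $b_s$. Let $k$ have exactly $s\ge1$ neighbours in $\Lambda$, the nearest at distance $\delta_k$. Lemma 6 shows that, for large $n$ and uniformly in the model, $\delta_k\ge N^{-b_s-\varepsilon}$. It also shows that no frequency has $s$ or more neighbours if there is no $(s+1)$-cluster of exponent at least $\nu$.

Since $A_k^2\le\delta_k^{-1}\cdot\omega^{2s}\delta_k^{1-2s}$, (3) gives
$$\sum_{|\mathcal N_k|=s}A_k^2\le CN^{2+(2s-1)b_s-2s\nu+2s\varepsilon}.$$
For small $\varepsilon$ this is $o(N)$, provided that
$$\nu>\frac{1+(2s-1)b_s}{2s}.\tag{13}$$
As $\beta<2/3$, the first term in (6) is also $o(N)$. By Lemma 3 it is enough to bound $s$ and to verify (13).

- In a), $\nu>2-\frac1{2(d-1)}\ge2-\frac1d$. By Proposition 2 i), $s\le d-1$. Then (13) holds with $b_s=2$.
- In b) with $d\ge4$, $\nu>2-\frac1{2(d-2)}\ge2-\frac1d$. By Proposition 2 ii), $s\le d-2$. Again (13) holds with $b_s=2$.
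- In b) with $d=3$, Proposition 2 gives $s\le3$ and allows $b_1=2$, $b_2=5/3$, $b_3=8/5$. In all three cases the right side of (13) equals $3/2<\nu$. •

## 7 Convergence rates in nonparametric regression

For $\mu>1/2$ let $\mathcal F^\mu$ be the class of real functions $f=\sum_ka_ke(k\cdot x)$ with $\sum_kr(k)^{2\mu}|a_k|^2\le1$. Let $IMSE(\hat f,f)=E\|\hat f-f\|_2^2$. We allow $\sigma$ to depend on $n$, because precise measurements call for large models.

**Theorem 3** *Let $\mu>1/2$ and $n^{1-2\mu}\le\sigma^2\le1$, and put*
$$\psi=\Big(\frac{\sigma^2}n\Big)^{\frac{2\mu}{2\mu+1}}+\Big(\frac{\sigma^2}{n^3}\Big)^{\frac\mu{\mu+2}}.$$

a) *If $\theta$ is free and $\varepsilon>0$, then for large $n$ there is a linear estimator with $\sup_{\mathcal F^\mu}IMSE\le n^\varepsilon\psi$.*

b) *Let the errors be independent and Gaussian. For every $\theta\in\mathbb R^d$ and every estimator, $\sup_{\mathcal F^\mu}IMSE\ge c\psi$, where $c$ depends only on $\mu$. For a Möbius generator we also have $\sup_{\mathcal F^\mu}IMSE\ge c(\theta,\mu)\,(\sigma^2/n^{2d-1})^{\mu/(\mu+2d-2)}$.*

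*Proof.* a) Put
$$M=\min\{(n/\sigma^2)^{1/(2\mu+1)},\ (n^3/\sigma^2)^{1/(2\mu+4)}\}.$$
Then $1\le M\le n^{(\mu+1)/(\mu+2)}$. Take $\eta<2\mu-1$ so small that $M\le L=n^{1-2\eta}$. Choose $\mathcal N_k$ as in Lemma 5 for $k\in\mathcal C$, and $\mathcal N_k=\emptyset$ otherwise. Let $\hat f$ be the real part of $\sum_{k\in\Gamma_M}\hat a_ke(k\cdot x)$, with $\hat a_k$ given by (4). Write $A=\sum_{k\in\mathcal C}A_k$.

The approximation error is at most $M^{-2\mu}$. By (5), the variance term is at most $C\sigma^2n^{-1}(|\Gamma_M|+A^2)$.

The bias of $\hat a_k$ is $\sum_{h\ne k}a_hW_k(t_h)$. As $\sum_h|a_h|\le C$, the frequencies which are not neighbours of $k$ contribute $O(n^{-D})$ for every $D$. The uncancelled neighbours have $r(h)>T_k$, where $T_k=L$ for $k\in\mathcal C$ and $T_k=M$ otherwise. By Lemma 2, summed over dyadic ranges, they satisfy $\sum_h r(h)^{-2\mu}\le Cn^\eta T_k^{-2\mu}$. By the Cauchy–Schwarz inequality their squared contribution is at most
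$$Cn^\eta A_k^2T_k^{-2\mu}\sum_{h\text{ neighbour of }k}r(h)^{2\mu}|a_h|^2 .$$
By Lemma 2 again, each $h$ is a neighbour of at most $Cn^\eta$ members of $\Gamma_M$. So the squared biases sum to at most $Cn^{2\eta}(M^{-2\mu}+A^2L^{-2\mu})$.

Lemma 5 and the assumption $n^{-2\mu}\le\sigma^2/n$ now give
$$IMSE\le Cn^{(6+4\mu)\eta}\Big(M^{-2\mu}+\frac{\sigma^2M}n+\frac{\sigma^2M^4}{n^3}\Big).$$
The bracket is at most $3M^{-2\mu}\le3\psi$, and $\eta$ may be taken arbitrarily small.

b) We use Assouad's lemma and the two-point method ([13], Chapter 2). First take $M=\lceil(n/\sigma^2)^{1/(2\mu+1)}\rceil$ and the functions $M^{-\mu-1/2}\sum_{k=1}^M\pm\cos2\pi kx^{(1)}$. They lie in $\mathcal F^\mu$. For any design, changing one sign gives a Kullback–Leibler divergence of at most 2. The risk is therefore at least $cM^{-2\mu}$, which gives the first term of $\psi$.

Next take $g$ from Lemma 1, with $M^{2\mu+4s}=n^{2s+1}/\sigma^2$. For small $c$ the two functions $\pm cM^{-\mu}g$ lie in $\mathcal F^\mu$. Their divergence is at most
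$$Cn\sigma^{-2}M^{-2\mu}(n/M^2)^{2s}=C.$$
The risk is again at least $cM^{-2\mu}$. The cases $s=1$ and $s=d-1$ give the two remaining bounds. •

**Remark 1** The second term of $\psi$ takes over when the classical model size $(n/\sigma^2)^{1/(2\mu+1)}$ reaches $n^{2/3}$. The additional bound for Möbius generators exceeds the first term as soon as this size passes $n^{\kappa_d}$. So the loss measured by the capacity affects every estimator, not only least squares. Also, for $\sigma^2\le n^{1/2-\mu-\varepsilon}$ the rate $\psi$ is smaller by a power of $n$ than the lower bound $n^{-\mu}$ for rank-one lattices.

## 8 Consequences for selecting generators

All the generators in Table 2 of [11] are free. They therefore have the largest possible capacity for trigonometric models.

By contrast, let $\alpha=2^{1/4}$ and $\theta=(\alpha,\,1/\alpha,\,1/(1+\alpha))$. Together with 1, its components form a basis of a number field. So $\theta$ is an algebraic generator, and it is even badly approximable. Each pair of its components has capacity $2/3$, yet $\kappa(\theta)=4/7$. Neither bad approximability nor the capacity of the two-dimensional projections guarantees a good generator.

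**Remark 2** The constants obtained from the subspace theorem are ineffective, so our results do not replace a numerical search for a given $n$. They concern the trigonometric system only. For $d\ge4$ we have not determined which capacities between $\kappa_{d-1}$ and $2/3$ occur.
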